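\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\renewcommand{\thecondition}{\Alph{condition}}
\renewcommand{\thelemma}{A\arabic{lemma}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\pv}{\mathrm{pv}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}

\title{\bf\Large A short proof of false discovery control for large-scale multiple testing of cross-covariance functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
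\maketitle

\begin{abstract}
Fang, Jiang and Qiao (2024) estimate a functional network by testing $p(p-1)/2$ cross-covariance functions at once. Their main theorem asserts asymptotic control of the false discovery rate and proportion when $p$ grows polynomially in the sample size. We give a short, elementary proof that treats fully observed and error-contaminated curves together. One Lindeberg replacement argument, with an exponentiated cutoff as the test function, bounds the null tail probability by that of the estimated chi-squared mixture in relative error. No truncation, eigenvalue decay or imported Gaussian approximation theorem is needed, and sub-Gaussianity is relaxed to bounded moments. The original proof uses two assumptions that are absent from its statement. We make both explicit, and show by counterexample that the theorem is false if either is dropped.
\end{abstract}

\noindent\textbf{\textit{Keywords:}} False discovery control; High-dimensional functional data; Lindeberg method; Relative error.

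\section{Introduction}

In brain imaging and gene expression studies, each of $n$ subjects supplies $p$ curves $X_{i1},\dots,X_{ip}$ on a compact interval $\mathcal U$, and $p$ may far exceed $n$. A network on the $p$ variables joins $j$ and $k$ when their cross-covariance function $\Sigma_{jk}$ is nonzero. Fang, Jiang and Qiao (2024), henceforth FJQ, recover this network by testing the $Q=p(p-1)/2$ hypotheses
\[
H_{0,jk}:\Sigma_{jk}=0\quad\text{against}\quad H_{1,jk}:\Sigma_{jk}\ne0,\qquad 1\le j<k\le p.
\]
They also allow each curve to be replaced by an estimate $\widehat X_{ij}=X_{ij}+e_{ij}$, such as a smoothed trajectory or a regression residual. Their main result is that the false discovery proportion (FDP) and rate (FDR) are asymptotically controlled when $p\lesssim n^\kappa$ for some fixed $\kappa>0$. This is their Theorem~2 for fully observed curves and their Theorem~4 for contaminated ones.

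The difficulty is that the p-values must be accurate in relative error down to levels near $1/Q$. FJQ cut off a Karhunen--Lo\`eve expansion after $K$ terms, truncate the scores, replace estimated eigenvalues by true ones, and apply the Gaussian approximation theorem of Zaitsev (1987). Each step needs its own error analysis. The last is informative only when $K^3\ll n^{1/2}$, which restricts $\kappa$ because their $K$ is a power of $p$.

We avoid all four steps through the choice of test function. If $\chi$ is a smooth cutoff with values in $[0,1]$, then $f=Q^{-2\chi}$ is a smoothed indicator with floor $Q^{-2}$, and its derivatives are bounded by multiples of $f$ itself. Replacing one summand by a Gaussian therefore changes $\E f$ by a small \emph{factor}, and the $n$ factors multiply to $1+o(1)$. Our contributions are as follows.
\begin{itemize}
\item First, we prove both theorems by one self-contained argument, for every $\kappa>0$. Its main tools are Taylor's formula and the inequalities of Markov and Chebyshev.
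\item Second, we remove the assumptions that the eigenvalues are distinct and decay polynomially, and we replace sub-Gaussianity by bounded moments.
\item Third, we show that the theorems are false if read literally. The original proof treats certain marginally normal variables as bivariate normal, and presupposes a lower bound on the scale of the null distributions. We adopt these two assumptions in weakened form and prove that neither can be dropped.
\end{itemize}

Our argument draws on two literatures. In multiple testing, the scheme of bounding the variance of the number of false rejections and summing over a grid of thresholds follows Liu (2013), Liu and Shao (2014), Chang et al.\ (2023) and FJQ. In Gaussian approximation, the replacement method is due to Lindeberg (1922). The closest precedent we know for our use of it is Eichelsbacher and L\"owe (2017), who apply it to ratios of moment generating functions. Derivative bounds that are stable under small shifts appear in Chernozhukov et al.\ (2017). Relative error bounds are known for norms under exponential moments (Bentkus and Ra\v{c}kauskas, 1990; Kuchibhotla et al., 2018), and for rectangles and maxima together with their bootstrap versions (Chernozhukov and Chetverikov, 2026; Wu et al., 2026). We use none of these theorems and do not compete with their rates.

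Section~\ref{sec:main} describes the procedure and states the theorem. Section~\ref{sec:cond} relates our conditions to those of FJQ, and Section~\ref{sec:disc} concludes. The proofs are in the Supplementary Material below, where Sections~\ref{pf:thm} and~\ref{pf:lem} contain the whole proof of the theorem.

We close with notation. Let $[n]=\{1,\dots,n\}$, and let $I(\cdot)$ be the indicator function. A bar denotes an average over subjects. We write $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\otimes$ for the inner product, norm and tensor product in the Hilbert space at hand. For covariance operators $\Lambda$ and $\Gamma$ on $L_2(\mathcal U^2)$, put
\[
d(\Lambda,\Gamma)=\|\Lambda-\Gamma\|_{\rm op}+|\tr(\Lambda-\Gamma)|.
\]
Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $G=1-\Phi$. Mills' inequalities state that $\phi(t)/(1+t)\le G(t)\le\phi(t)/t$ for $t>0$. Limits are taken as $n,Q\to\infty$, and the law of the data may depend on $n$. Constants $C$ may change from line to line but do not depend on $n$, $p$ or the hypothesis under test.

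\section{Test with fully observed or error-contaminated functional data}\label{sec:main}

\subsection{The multiple testing procedure}

We recall the procedure of FJQ. The vectors $(X_{i1},\dots,X_{ip})$, $i\in[n]$, are i.i.d., and $Z_{ij}=X_{ij}-\E X_{ij}$. Fully observed data correspond to $e_{ij}=0$. Number the pairs $j<k$ by $q\in[Q]$, let $\cH_0$ be the set of true nulls, and put $Q_0=|\cH_0|$. For the $q$th pair $(j,k)$, let
\[
\widehat\Sigma_q=\frac1{n-1}\sum_{i=1}^n(X_{ij}-\bar X_j)\otimes(X_{ik}-\bar X_k),
\]
and let $\widetilde\Sigma_q$ be the same quantity computed from the curves $\widehat X_{ij}$. The test statistic is $T_q=n\|\widetilde\Sigma_q\|^2$.

Let $\Gamma_q$ be the covariance operator of $z_{iq}=Z_{ij}\otimes Z_{ik}$. Its estimator is
\[
\widehat\Gamma_q=\frac1n\sum_{i=1}^n\hat z_{iq}\otimes\hat z_{iq},\qquad
\hat z_{iq}=(X_{ij}-\bar X_j)\otimes(X_{ik}-\bar X_k)-\widehat\Sigma_q.
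\]
For a covariance operator $\Lambda$ with eigenvalues $\ell_1\ge\ell_2\ge\cdots$, define
\[
\Psi_\Lambda(x)=\P\Big(\sum_{r\ge1}\ell_rA_r\ge x\Big)=\P(\|g\|^2\ge x),
\]
where the $A_r$ are independent $\chi_1^2$ variables and $g\sim N(0,\Lambda)$. The p-value is $\pv_q=\Psi_{\widehat\Gamma_q}(T_q)$.

At threshold $t$, hypothesis $q$ is rejected if $\Phi^{-1}(1-\pv_q)\ge t$, that is, if $\pv_q\le G(t)$. Let $R(t)$ count all rejections and $R_0(t)$ those in $\cH_0$. Then $\FDP(t)=R_0(t)/\{R(t)\vee1\}$ and $\FDR(t)=\E\{\FDP(t)\}$. Given $\alpha\in(0,1)$, the procedure uses
\begin{equation}\label{that}
\hat t=\inf\Big\{0\le t\le t_{\max}:\frac{QG(t)}{R(t)\vee1}\le\alpha\Big\},\qquad t_{\max}=(2\log Q-2\log\log Q)^{1/2},
\end{equation}
and $\hat t=(2\log Q)^{1/2}$ if the set is empty.

\subsection{Theoretical properties}

Let $F_q$ be the distribution function of $T_q$. As in FJQ, $\zeta_q=\Phi^{-1}\{F_q(T_q)\}$ is taken to be standard normal, which means that $F_q$ is continuous. For $\gamma>0$, define
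\[
\cS_q(\gamma)=\{q'\ne q:|\Corr(\zeta_q,\zeta_{q'})|\ge(\log Q)^{-2-\gamma}\}.
\]
Our first three conditions follow from the stated hypotheses of FJQ.

\begin{condition}\label{c:mom}
$\max_{j\in[p]}\E\|Z_{1j}\|^m=O(1)$ for each fixed $m\ge1$.
\end{condition}

\begin{condition}\label{c:err}
$\max_{q\in\cH_0}\|\widetilde\Sigma_q-\widehat\Sigma_q\|=O_{\rm p}(n^{-1/2-a})$ for some constant $a>0$.
\end{condition}

\begin{condition}\label{c:cor}
There are constants $c_\zeta\in(0,1)$, $\gamma>0$ and $0<\nu<\theta:=(1-c_\zeta)/(1+c_\zeta)$ such that $\max_{q\ne q'}|\Corr(\zeta_q,\zeta_{q'})|\le c_\zeta$ and $\max_q|\cS_q(\gamma)|=o(p^{2\nu})$.
\end{condition}

The next two are weak forms of the assumptions that their proof uses tacitly.

\begin{condition}\label{c:scale}
$n^b\min_{q\in\cH_0}\|\Gamma_q\|_{\rm op}\to\infty$ for every $b>0$.
\end{condition}

\begin{condition}\label{c:tail}
For all distinct $q,q'\in\cH_0$ and all $t\le t_{\max}$,
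\[
\Cov\{I(\zeta_q\ge t),I(\zeta_{q'}\ge t)\}\le
\begin{cases}
C(\log Q)\,G(t)^{1+\theta},&q'\in\cS_q(\gamma),\\
C(\log Q)^{-1-\gamma}\,G(t)^2,&q'\notin\cS_q(\gamma).
\end{cases}
\]
\end{condition}

Condition~\ref{c:scale} holds if the leading eigenvalues are bounded away from zero. Condition~\ref{c:tail} follows from Condition~\ref{c:cor} if the pairs $(\zeta_q,\zeta_{q'})$ are bivariate normal; see Proposition~\ref{p:verify}.

\begin{theorem}\label{thm}
Let Conditions~\ref{c:mom}--\ref{c:tail} hold, and let $p\lesssim n^\kappa$ for some constant $\kappa>0$. Then, for every $\varkappa>0$,
\[
\P\{\FDP(\hat t)\le\alpha Q_0/Q+\varkappa\}\to1
\qquad\text{and}\qquad
\limsup_{n,Q\to\infty}\{\FDR(\hat t)-\alpha Q_0/Q\}\le0.
\]
\end{theorem}

\begin{remark}
We follow FJQ in computing $\widehat\Gamma_q$ from the uncontaminated curves. The proof is unchanged for any estimated covariance operators with $\P\{\max_{q\in\cH_0}d(\widehat\Gamma_q,\Gamma_q)\le n^{-1/4}\}\to1$. It is also unchanged if each hypothesis has its own pair of curves. This is the setting of FJQ's Remark~3, on which their application to functional graphical models rests.
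\end{remark}

\section{Relation to the original conditions}\label{sec:cond}

Condition~\ref{c:cor} is the correlation hypothesis of FJQ. In the next proposition, the assumptions of (i) are contained in their Conditions~1 and~3, with the sub-Gaussian constants read as uniform in $j$. The assumption of (ii) is their Condition~5.

\begin{proposition}\label{p:verify}
Let $p\lesssim n^\kappa$.

{\rm(i)} Condition~\ref{c:mom} holds if $\tr\Sigma_{jj}\le C$ and $\E\exp\langle x,Z_{1j}\rangle\le\exp(C\langle\Sigma_{jj}x,x\rangle)$ for all $j$ and $x$.

{\rm(ii)} Let $\widehat\Sigma^{Xe}_{jk}$ and $\widehat\Sigma^{ee}_{jk}$ be the sample cross-covariance functions of $(X_{ij},e_{ik})$ and $(e_{ij},e_{ik})$. Condition~\ref{c:err} holds if, for some $a_1,a_3>1/2$ and $a_2,a_4>0$,
\[
\max_{j,k}\|\widehat\Sigma^{Xe}_{jk}\|=O_{\rm p}\{n^{-a_1}(\log p)^{a_2}\},\qquad
\max_{j,k}\|\widehat\Sigma^{ee}_{jk}\|=O_{\rm p}\{n^{-a_3}(\log p)^{a_4}\}.
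\]

{\rm(iii)} Condition~\ref{c:tail} holds if Condition~\ref{c:cor} holds and $(\zeta_q,\zeta_{q'})$ is bivariate normal for all $q,q'\in\cH_0$.
\end{proposition}

Bivariate normality enters FJQ's proof when they apply Lemma~2 of Berman (1962) and Theorem~2.1.e of Lin and Bai (2010) to $(\zeta_q,\zeta_{q'})$. Both are inequalities for Gaussian vectors. A lower bound on the scale enters when they treat absolute errors of size $o(1/\log p)$ in the statistics as negligible. Under these two assumptions, Theorem~\ref{thm} contains their Theorems~2 and~4. No proof can do without them, as the next result shows.

\begin{proposition}\label{p:counter}
Fix $\alpha\in(0,1)$. There are two sequences of fully observed models, with $p\le n$ and $Q_0=Q\to\infty$, that satisfy every stated hypothesis of Theorem~2 of FJQ and have the following properties.

{\rm(i)} In the first, Condition~\ref{c:scale} holds but $\liminf\P\{\FDP(\hat t)=1\}>0$.

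{\rm(ii)} In the second, Condition~\ref{c:tail} holds but $\FDR(\hat t)\to1$.
\end{proposition}

In (i), small groups of statistics share their leading chi-squared component, so they become extreme together although their correlations stay away from one. In (ii), two uncorrelated curves have a product that is almost always a small constant.

\section{Discussion}\label{sec:disc}

No dimension reduction is needed because the Hessian of a function of $\|w\|^2$ is a multiple of the identity plus a rank-one operator. The replacement argument therefore sees the error in $\widehat\Gamma_q$ only through its trace and operator norm, and both are controlled by ordinary sample means.

Proposition~\ref{p:counter}(i) concerns the FDP. We do not know whether the FDR bound alone survives without Condition~\ref{c:tail}. The related Benjamini--Hochberg procedure can exceed its nominal FDR for correlated two-sided Gaussian tests (Dobriban, 2026), so a positive answer would presumably have to use the sparsity in Condition~\ref{c:cor}.

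\section*{References}
\begin{description}\setlength{\itemsep}{0pt}
\item Bentkus, V. and Ra\v{c}kauskas, A. (1990). On probabilities of large deviations in Banach spaces, \textit{Probability Theory and Related Fields} \textbf{86}: 131--154.
\item Berman, S. M. (1962). A law of large numbers for the maximum in a stationary Gaussian sequence, \textit{Annals of Mathematical Statistics} \textbf{33}: 93--97.
\item Chang, J., He, J., Kang, J. and Wu, M. (2023). Statistical inferences for complex dependence of multimodal imaging data, \textit{arXiv:2303.03582}.
\item Chernozhukov, V. and Chetverikov, D. (2026). High-dimensional moderate deviations and Gaussian bootstrap over rectangles, \textit{arXiv:2612.11551}.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions, \textit{Annals of Probability} \textbf{45}: 2309--2352.
\item Dobriban, E. (2026). The Benjamini--Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests, \textit{arXiv:2607.12208}.
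\item Eichelsbacher, P. and L\"owe, M. (2017). Lindeberg's method for moderate deviations and random summation, \textit{arXiv:1705.03837}.
\item Fang, Q., Jiang, Q. and Qiao, X. (2024). Large-scale multiple testing of cross-covariance functions with applications to functional network models, \textit{arXiv:2407.19399}.
\item Kuchibhotla, A. K., Mukherjee, S. and Banerjee, D. (2018). High-dimensional CLT: Improvements, non-uniform extensions and large deviations, \textit{arXiv:1806.06153}.
\item Lin, Z. and Bai, Z. (2010). \textit{Probability Inequalities}, Science Press, Beijing.
\item Lindeberg, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung, \textit{Mathematische Zeitschrift} \textbf{15}: 211--225.
\item Liu, W. (2013). Gaussian graphical model estimation with false discovery rate control, \textit{Annals of Statistics} \textbf{41}: 2948--2978.
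\item Liu, W. and Shao, Q.-M. (2014). Phase transition and regularized bootstrap in large-scale $t$-tests with false discovery rate control, \textit{Annals of Statistics} \textbf{42}: 2003--2025.
\item Plackett, R. L. (1954). A reduction formula for normal multivariate integrals, \textit{Biometrika} \textbf{41}: 351--360.
\item Wu, W., Guo, X. and Zhou, W.-X. (2026). Cram\'er-type Gaussian and bootstrap approximations for maxima of self-normalized sums, \textit{arXiv:2612.20356}.
\item Zaitsev, A. Y. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S.\,N. Bernstein's inequality conditions, \textit{Probability Theory and Related Fields} \textbf{74}: 535--566.
\end{description}

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}{\bf\large Supplementary Material}\end{center}

Section~\ref{pf:main} proves the theorem and the two propositions. Section~\ref{pf:lem} proves the three lemmas on which the theorem rests.

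\section{Proofs of main theoretical results}\label{pf:main}

\subsection{Proof of Theorem~\ref{thm}}\label{pf:thm}

Throughout, $n$ is sufficiently large. Decreasing $a$ if necessary, assume $a\le1/10$, and set $\delta=n^{-a/2}\ge n^{-1/20}$. For $q\in\cH_0$, the $z_{iq}$ have mean zero. Put
\[
S_q=n^{-1/2}\sum_{i=1}^nz_{iq},\qquad \Pi_q(x)=\P(\|S_q\|^2\ge x).
\]
Let $u_0=G(t_{\max})$. Mills' inequalities give $Qu_0\asymp(\log Q)^{1/2}$.

\begin{lemma}\label{l:event}
Let $\cE$ be the event that, for all $q\in\cH_0$,
\[
T_q\le2/\delta,\qquad \big|T_q-\|S_q\|^2\big|\le\delta,\qquad d(\widehat\Gamma_q,\Gamma_q)\le n^{-1/4}.
\]
Then $\P(\cE)\to1$.
\end{lemma}

\begin{lemma}\label{l:tail}
Uniformly over $q\in\cH_0$, $x\le2/\delta$ and non-random covariance operators $\Lambda$ with $d(\Lambda,\Gamma_q)\le n^{-1/4}$,
\[
\Pi_q(x-\delta)\le\{1+o(1)\}\{\Psi_\Lambda(x)+Q^{-2}\}.
\]
\end{lemma}

\begin{lemma}\label{l:count}
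For each $q\in\cH_0$, let $W_q$ be a non-random, nonincreasing function of $T_q$ such that $\P(W_q\le u,\,\cE)\le u$ for all $u\ge0$. Put $N(u)=\sum_{q\in\cH_0}I(W_q\le u)$, and fix $\epsilon\in(0,1/4]$. Then, for all $u\ge u_0$ with $v=(1+\epsilon)u<1$,
\[
\P\{N(u)>(Q_0+2\epsilon Q)v,\ \cE\}\le C\epsilon^{-2}\big\{(Qv)^{-(1-\theta)/2}+(\log Q)^{-1-\gamma}\big\}.
\]
\end{lemma}

Define $W_q=\Pi_q(T_q-\delta)$. Lemma~\ref{l:tail} compares non-random functions uniformly, so on $\cE$ we may substitute $x=T_q$ and $\Lambda=\widehat\Gamma_q$. Hence, on $\cE$ and for all $q\in\cH_0$,
\begin{equation}\label{sandwich}
\Pi_q(\|S_q\|^2)\le W_q\le\{1+o(1)\}(\pv_q+Q^{-2}).
\end{equation}
The left side is the p-value of $\|S_q\|^2$ under its own law, so it is at most $u$ with probability at most $u$. Thus $\P(W_q\le u,\,\cE)\le u$, and Lemma~\ref{l:count} applies.

Fix $\epsilon\in(0,1/4]$ and let $u_l=(1+\epsilon)^lu_0$. Sum the bound of Lemma~\ref{l:count} over the $O(\log Q)$ indices $l\ge0$ with $u_{l+1}<1$. The first terms form a geometric series, so the total is $O\{(Qu_0)^{-(1-\theta)/2}+(\log Q)^{-\gamma}\}=o(1)$. With probability tending to one, therefore, $\cE$ holds and $N(u_l)\le(Q_0+2\epsilon Q)u_{l+1}$ for all these $l$. We work on this event.

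Suppose that the set in \eqref{that} is nonempty. Since $G$ is continuous and $R$ is nonincreasing, $QG(\hat t)\le\alpha\{R(\hat t)\vee1\}$. Choose $l\ge0$ with $u_l\le G(\hat t)<u_{l+1}$, and note that $u_{l+3}\le(5/4)^3/2<1$. By \eqref{sandwich} and $Q^{-2}=o(u_0)$, every rejected null has $W_q\le u_{l+2}$. Hence
\[
\FDP(\hat t)\le\frac{\alpha N(u_{l+2})}{Qu_l}\le\alpha(1+\epsilon)^3\Big(\frac{Q_0}Q+2\epsilon\Big).
\]

If the set is empty, then $\hat t=t^*:=(2\log Q)^{1/2}$. By \eqref{sandwich} and the union bound,
\[
\P\{R_0(t^*)\ge1,\ \cE\}\le2Q\{G(t^*)+Q^{-2}\}\to0.
\]
Since $\epsilon$ is arbitrary, the FDP assertion follows. The FDR assertion follows from it because $\FDP\le1$. \hfill$\Box$

\subsection{Proof of Proposition~\ref{p:verify}}

(i) Let $\{\varphi_r\}$ be an orthonormal basis. Minkowski's inequality and the moment bound for scalar sub-Gaussian variables give, for integers $m\ge1$,
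\begin{equation}\label{mink}
(\E\|Z_{1j}\|^{2m})^{1/m}\le\sum_r(\E\langle Z_{1j},\varphi_r\rangle^{2m})^{1/m}\le C_m\tr\Sigma_{jj}.
\end{equation}

(ii) By bilinearity, $\|\widetilde\Sigma_q-\widehat\Sigma_q\|\le\|\widehat\Sigma_{jk}^{Xe}\|+\|\widehat\Sigma_{kj}^{Xe}\|+\|\widehat\Sigma_{jk}^{ee}\|$. Any $0<a<\min(a_1,a_3)-1/2$ will do.

(iii) Let $\rho=\Corr(\zeta_q,\zeta_{q'})$. The derivative in $\rho$ of $\P(\zeta_q\ge t,\zeta_{q'}\ge t)$ is the bivariate normal density at $(t,t)$ (Plackett, 1954). The covariance in Condition~\ref{c:tail} therefore equals
\[
\int_0^\rho\frac{e^{-t^2/(1+r)}}{2\pi(1-r^2)^{1/2}}\,{\rm d}r
\le|\rho|\,e^{-t^2/(1+|\rho|)}\le C|\rho|(\log Q)\,G(t)^{2/(1+|\rho|)},
\]
where we used $\phi(t)\le C(\log Q)^{1/2}G(t)$ for $t\le t_{\max}$. The first bound follows from $2/(1+|\rho|)\ge1+\theta$. If $|\rho|<(\log Q)^{-2-\gamma}$, then $G(t)\ge1/Q$ gives $G(t)^{2/(1+|\rho|)}\le Q^{2|\rho|}G(t)^2\le CG(t)^2$, and the second bound follows. \hfill$\Box$

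\subsection{Proof of Proposition~\ref{p:counter}}

Let $\{\varphi_r\}_{r\ge0}$ be the cosine basis of $L_2[0,1]$. In both examples the subjects are independent copies of
\[
X_j=\xi_j\varphi_0+\sum_{r\ge1}\omega_{jr}^{1/2}\vartheta_{jr}\varphi_r,\qquad 0<\omega_{jr}\le4^{-r}.
\]
Here the $\vartheta_{jr}$ are independent standard normal variables, independent of $(\xi_j)$. The $\xi_j$ are symmetric and uncorrelated, with variances bounded away from zero and $\E\exp(\xi_j^2)\le4$. All nulls are then true, the assumptions of Proposition~\ref{p:verify}(i) hold, and $\sup_{j,s}\E X_j(s)^4\le C$. This gives FJQ's Conditions~1--3.

Their Condition~4 asks for positive, distinct, polynomially decaying eigenvalues. The operator $\Gamma_q$ is diagonal in the basis $\{\varphi_r\otimes\varphi_s\}$, with entries $\E(\xi_j^2\xi_k^2)$, $\omega_{jr}\E\xi_k^2$, $\omega_{ks}\E\xi_j^2$ and $\omega_{jr}\omega_{ks}$. These are positive in both examples. They are almost surely distinct if the $\omega_{jr}$ are drawn independently and uniformly from the intervals specified below, and we fix such a draw. Their square roots have a bounded sum, so the $r$th largest is $O(r^{-2})$. Also, $F_q$ is continuous, because $T_q$ is almost surely a nonconstant polynomial in the first subject's $\vartheta_{k1}$ given all other variables.

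We first let $n\to\infty$ with $p$ fixed, and then choose $n=n(p)\ge p$ large enough. We use the following consequence of weak convergence. If increasing functions of the $T_q$ converge jointly in law to a vector with continuous marginals, then $(\zeta_q)$ converges to the normal quantile transform of that vector. The correlations converge by uniform integrability, and the joint tail probabilities converge uniformly in $t$.

\medskip\noindent\textbf{Proof of (i).}
We use the classical parity construction of pairwise independent signs, with the cubic map familiar from BCH codes. Let $p$ be a large power of two, and index the curves by the field with $p$ elements. Let $m$ be the power of two with
\[
4Qu_0/\alpha\le m<8Qu_0/\alpha,
\]
so that $m\asymp(\log Q)^{1/2}$. Let $\pi$ be the quotient map of the field by an additive subgroup of order $m$. Regard $b_j=(1,j,\pi(j^3))$ as a binary vector, and put $\xi_j=(-1)^{b_j\cdot\beta}$, where $\beta$ is a uniformly random binary vector. The $b_j$ are distinct and nonzero, so the $\xi_j$ are pairwise independent signs. Take $\omega_{jr}\in[(1-1/p)4^{-r},4^{-r}]$. Then $\|\Gamma_q\|_{\rm op}=1$, so Condition~\ref{c:scale} holds.

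Group the pairs $\{j,k\}$ by the value of $b_j+b_k$. The products $\xi_j\xi_k$ coincide within a group and are uncorrelated across groups. Since $j^3+k^3=(j+k)^3+jk(j+k)$, the values $j+k$ and $j^3+k^3$ determine $jk$, and hence $\{j,k\}$. Each group thus has at most $m$ pairs. There are at most $p^2/m$ groups, so those with fewer than $m/4$ pairs cover at most $p^2/4$ pairs. At least $Q/(3m)$ groups therefore have $m/4$ or more pairs; call them large.

For fixed $p$, the central limit theorem in Hilbert space gives $T_q\to A_{[q]}+D_q$ jointly in law. Here $A_{[q]}\sim\chi_1^2$ depends only on the group of $q$, and $D_q$ is a chi-squared mixture with weights at most $1/4$ and total weight at most $7/9$. The distinct $A$'s and all the $D$'s are independent, because the corresponding coordinates of the products $X_j\otimes X_k$ are uncorrelated.

The limiting correlation of $\zeta_q$ and $\zeta_{q'}$ is thus zero across groups. Within groups it converges uniformly, as $p\to\infty$, to its value for $\omega_{jr}=4^{-r}$. That value is $\Var\{\E(\zeta\mid A)\}$, where $\zeta$ is the normal quantile transform of $A+D$. It is less than one because $D$ is nondegenerate. So Condition~\ref{c:cor} holds, with $|\cS_q(\gamma)|\le m$, when $n(p)$ is large.

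For fixed $p$, we have $d(\widehat\Gamma_q,\Gamma_q)\to0$ in probability. The eigenvalues then converge termwise and in sum, hence in $\ell_1$. The p-values therefore converge jointly in law to $\Psi_{\Gamma_q}(A_{[q]}+D_q)$. By \eqref{chi} below and $h^{1/2}\le(1+h)/2$,
\[
\frac{\Psi_{\Gamma_q}(x)}{\P(\chi_1^2\ge x)}\le e^{1/2}\,\E e^{D_q}\le e^{1/2+14/9}<8,
\]
where we used $(1-2\ell)^{-1/2}\le e^{2\ell}$ for $0\le\ell\le1/4$. So if $A_{[q]}$ lies in its upper $u_0/8$ tail, all limiting p-values in that group are below $u_0$. This happens for some large group with probability at least
\[
1-\exp\{-Qu_0/(24m)\}\ge1-e^{-\alpha/192}>\alpha/200.
\]
For $n(p)$ large, we thus have $R(t_{\max})\ge m/4\ge Qu_0/\alpha$ with probability at least $\alpha/200$. On that event $\hat t\le t_{\max}$ and $\FDP(\hat t)=1$.

\medskip\noindent\textbf{Proof of (ii).}
Let $L=\log n$, $\sigma=L^{1/2}/n$ and $\omega_{jr}\in(0,n^{-4}4^{-r}]$. Let $\xi_3,\dots,\xi_p$ be independent signs. Independently, let $(\xi_1,\xi_2)$ be a random sign times one of
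\[
(1,\sigma),\qquad(\sigma,1),\qquad(L^{1/2},-L^{1/2}),
\]
chosen with probabilities proportional to $1$, $1$ and $2\sigma/L$. Then $\E(\xi_1\xi_2)=0$, $\E\xi_1^2\to1/2$ and $\E\exp(\xi_1^2)\le e+L^{-1/2}\le4$, and likewise for $\xi_2$.

With probability at least $1-L^{-1/2}$, no subject takes the third value. In that case $\xi_{i1}\xi_{i2}=\sigma$ for every $i$. Giving the pair $(1,2)$ the index $q=1$, we obtain
\[
(n-1)\|\widehat\Sigma_1\|-L^{1/2}=-n\bar\xi_1\bar\xi_2+o_{\rm p}(1),\qquad\tr\widehat\Gamma_1=O_{\rm p}(n^{-1}).
\]
Thus $nT_1/L\to1$ in probability, and Markov's inequality gives $\pv_1\le\tr\widehat\Gamma_1/T_1=O_{\rm p}(1/L)$. Since $\hat t\le(2\log Q)^{1/2}$, this true null is rejected with probability at least $1-1/p$ when $n(p)$ is large. Hence $\FDR(\hat t)\to1$.

Finally, $\xi_1$, $\xi_2$ and the products $\xi_j\xi_k$ with $j<k$ and $(j,k)\ne(1,2)$ are uncorrelated and have bounded fourth moments. By Lyapunov's central limit theorem, for fixed $p$, the variable $(n-1)\|\widehat\Sigma_1\|-L^{1/2}$ and the $T_q$ with $q\ne1$ converge jointly to independent variables with continuous laws. The $\zeta_q$ are therefore asymptotically independent. Since $G(t)\ge u_0$ for $t\le t_{\max}$, Conditions~\ref{c:cor} and~\ref{c:tail} hold, with every $\cS_q(\gamma)$ empty, when $n(p)$ is large. \hfill$\Box$

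\section{Additional technical proofs}\label{pf:lem}

\subsection{Proof of Lemma~\ref{l:event}}

For random variables $Y$ indexed by $i\in[n]$, $j\in[p]$ and $q\in\cH_0$, write $Y\prec r_n$ if $\max|Y|=O_{\rm p}(n^br_n)$ for every $b>0$. This notation is adapted from random matrix theory, and it respects sums and products. There are polynomially many indices. By Markov's inequality and the union bound, $Y\prec r_n$ whenever each moment of $|Y|/r_n$ is uniformly bounded.

For centered i.i.d.\ elements $Y_i$ of a Hilbert space and even $m$,
\[
\E\Big\|\sum_{i=1}^nY_i\Big\|^m=\sum_{i_1,\dots,i_m}\E\big(\langle Y_{i_1},Y_{i_2}\rangle\cdots\langle Y_{i_{m-1}},Y_{i_m}\rangle\big)\le C_mn^{m/2}\,\E\|Y_1\|^m.
\]
Indeed, a term vanishes if some index occurs only once, and $O(n^{m/2})$ terms remain. Apply this to $Z_{ij}$, to $z_{iq}$, and to the centered versions of $\|z_{iq}\|^2$ and $z_{iq}\otimes z_{iq}$, the last in Hilbert--Schmidt norm. With $\Gamma_q^\circ=n^{-1}\sum_iz_{iq}\otimes z_{iq}$, Condition~\ref{c:mom} yields
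\[
\|Z_{ij}\|\prec1,\qquad\|\bar Z_j\|\prec n^{-1/2},\qquad\|S_q\|\prec1,\qquad d(\Gamma_q^\circ,\Gamma_q)\prec n^{-1/2}.
\]

We have the identities
\[
n^{1/2}\widehat\Sigma_q=\frac n{n-1}(S_q-n^{1/2}\bar Z_j\otimes\bar Z_k),\qquad
\hat z_{iq}=(Z_{ij}-\bar Z_j)\otimes(Z_{ik}-\bar Z_k)-\widehat\Sigma_q.
\]
The first, with Condition~\ref{c:err}, gives $\|n^{1/2}\widetilde\Sigma_q-S_q\|\prec n^{-a}$. Hence $T_q\prec1$ and $T_q-\|S_q\|^2\prec n^{-a}=\delta^2$. The two identities also give $\|\hat z_{iq}-z_{iq}\|\prec n^{-1/2}$. Since $d(y\otimes y,z\otimes z)\le2\|y-z\|(\|y\|+\|z\|)$, it follows that $d(\widehat\Gamma_q,\Gamma_q^\circ)\prec n^{-1/2}$. These bounds imply $\P(\cE)\to1$. \hfill$\Box$

\subsection{Proof of Lemma~\ref{l:tail}}

\underline{\it The test function.} Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. Define
\[
\psi(s)=Q^{-2\chi\{(s-x)/\delta\}},\qquad f(w)=\psi(\|w\|^2),\quad w\in L_2(\mathcal U^2).
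\]
Then $Q^{-2}\le f\le1$ and
\begin{equation}\label{cutoff}
I(\|w\|^2\ge x-\delta)\le f(w)\le I(\|w\|^2\ge x-2\delta)+Q^{-2}.
\end{equation}
With $\psi',\psi'',\psi'''$ evaluated at $\|w\|^2$, the first three derivatives of $f$ at $w$ in direction $y$ are
\[
2\psi'\langle w,y\rangle,\qquad
2\psi'\|y\|^2+4\psi''\langle w,y\rangle^2,\qquad
12\psi''\langle w,y\rangle\|y\|^2+8\psi'''\langle w,y\rangle^3.
\]
They vanish unless $\|w\|^2\le2/\delta$. Moreover, $|\psi^{(k)}|\le C(\delta^{-1}\log Q)^k\psi\le C\delta^{-3k/2}\psi$ for $k\le3$. The $k$th derivative is therefore at most $C\delta^{-2k}\|y\|^kf(w)$ in absolute value. In particular, $\log f$ is $C\delta^{-2}$-Lipschitz. Together with $Q^{-2}\le f\le1$, this gives
\begin{equation}\label{stable}
\sup_{0\le s\le1}f(w+sy)\le\{C+Q^2I(\|y\|>\delta^2)\}f(w).
\end{equation}

\noindent\underline{\it Replacement.} Let $g_1,\dots,g_n$ be independent $N(0,\Lambda)$ elements, independent of the data. Let $y$ be either $n^{-1/2}z_{iq}$ or $n^{-1/2}g_i$, so that $y$ is centered with covariance $K/n$, where $K=\Gamma_q$ or $K=\Lambda$. Each moment of $n^{1/2}\|y\|$ is uniformly bounded. For $z_{iq}$ this is Condition~\ref{c:mom}, and for $g_i$ it follows from $\tr\Lambda\le C$ as in \eqref{mink}. Taking $m\ge10\kappa$ and using $n^{1/2}\delta^2\ge n^{2/5}$, we get
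\[
Q^2\,\E\{\|y\|^3I(\|y\|>\delta^2)\}\le Cn^{-3/2}Q^2(n^{1/2}\delta^2)^{-m}\le Cn^{-3/2}.
\]
Taylor's formula and \eqref{stable} now give, uniformly in $w$,
\[
\E f(w+y)=f(w)+n^{-1}\{\psi'\tr K+2\psi''\langle Kw,w\rangle\}+O(\delta^{-6}n^{-3/2})f(w).
\]
The term in braces is $O(\delta^{-4})f(w)$, and its values for the two choices of $K$ differ by at most $C\delta^{-4}d(\Lambda,\Gamma_q)f(w)$. So both expectations equal $\{1+o(1)\}f(w)$, and they differ by at most $C(\delta^{-4}n^{-5/4}+\delta^{-6}n^{-3/2})f(w)\le Cn^{-21/20}f(w)$. Hence, for every $w$,
\[
\E f(w+n^{-1/2}z_{iq})\le(1+Cn^{-21/20})\,\E f(w+n^{-1/2}g_i).
\]
Replace $z_{1q},\dots,z_{nq}$ by $g_1,\dots,g_n$ one at a time, each time conditioning on the other $n-1$ summands. This gives $\E f(S_q)\le\exp(Cn^{-1/20})\,\E f(g_1)$. By \eqref{cutoff},
\begin{equation}\label{shifted}
\Pi_q(x-\delta)\le\{1+o(1)\}\{\Psi_\Lambda(x-2\delta)+Q^{-2}\}.
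\end{equation}

\noindent\underline{\it Removing the shift.} For $A\sim\chi_1^2$, $s\in\mathbb R$ and $h\ge0$,
\begin{equation}\label{chi}
\P(A\ge s-h)\le\exp(h^{1/2}+h/2)\,\P(A\ge s).
\end{equation}
To see this, write $\P(A\ge s)=2G(s_+^{1/2})$ with $s_+=s\vee0$, and integrate $-(\log G)'(t)\le1+t$ from $(s-h)_+^{1/2}$ to $s_+^{1/2}$. The leading eigenvalue of $\Lambda$ satisfies $\ell_1\ge\|\Gamma_q\|_{\rm op}-n^{-1/4}$, so $h=2\delta/\ell_1\to0$ uniformly by Condition~\ref{c:scale}. Apply \eqref{chi} to $A_1$ conditionally on $A_2,A_3,\dots$. This gives $\Psi_\Lambda(x-2\delta)\le\{1+o(1)\}\Psi_\Lambda(x)$, and the lemma follows from \eqref{shifted}. \hfill$\Box$

\subsection{Proof of Lemma~\ref{l:count}}

The event $\cE^c$ may have probability far above $u$, so we compare $N(u)$ with a count whose mean is known exactly. Write $v=G(t)$, so that $t\le t_{\max}$. For $B\subseteq\cH_0$, let
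\[
M_B=\sum_{q\in B}I(\zeta_q\ge t),\qquad N_B=\sum_{q\in B}I(W_q\le u).
\]
Then $\E M_B=|B|v$. Put $\eta=C(\log Q)^{-1-\gamma}$. Conditions~\ref{c:cor} and~\ref{c:tail}, with $\nu<\theta$ and $Qv\ge1$, give
\begin{equation}\label{var}
\Var M_B\le Qv+CQ^{1+\nu}(\log Q)v^{1+\theta}+\eta(|B|v)^2\le C(Qv)^{1+\theta}+\eta(|B|v)^2.
\end{equation}
By Chebyshev's inequality,
\begin{equation}\label{cheb}
\P\{M_{\cH_0}>(Q_0+\epsilon Q)v\}\le\epsilon^{-2}\{C(Qv)^{-(1-\theta)}+\eta\}.
\end{equation}

The events $\{\zeta_q\ge t\}$ and $\{W_q\le u\}$ are both upper tail events of $T_q$, so one contains the other. Now let $B$ be the non-random set of $q\in\cH_0$ for which the second contains the first. Then
\[
N_B-M_B\ge0\qquad\text{and}\qquad N(u)\le M_{\cH_0}+(N_B-M_B).
\]
By the assumption on $W_q$, the Cauchy--Schwarz inequality and \eqref{var},
\begin{align*}
\E\{(N_B-M_B)I(\cE)\}&\le|B|u-|B|v\,\P(\cE)+(\Var M_B)^{1/2}\\
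&\le|B|v\{(1+\epsilon)^{-1}-\P(\cE)+\eta^{1/2}\}+C(Qv)^{(1+\theta)/2}.
\end{align*}
The term in braces is negative for large $n$, because $\P(\cE)\to1$ and $\eta\to0$. Markov's inequality therefore gives
\[
\P(N_B-M_B>\epsilon Qv,\ \cE)\le C\epsilon^{-1}(Qv)^{-(1-\theta)/2}.
\]
Adding this to \eqref{cheb} proves the lemma. \hfill$\Box$

\end{document}
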